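# When Zeroth-Order Adaptation Provably Forgets Less: A Theory of Self-Induced Laziness

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order (ZO) adaptation has been observed to forget less than first-order (FO) descent. Shu, Mu, and Dai explain this for one norm-matched step on a quadratic. We prove an advantage over entire task sequences when both methods share a checkpoint and a learning rate and train every task to the same loss.

The mechanism is that ZO noise forms a Brownian motion whose clock measures the loss removed so far. In a wide product of linear layers, this motion enlarges the tangent kernel while leaving the represented function asymptotically unchanged. For any smooth network containing such a block, over an explicit range of learning rates, ZO freezes all other parameters and moves the product by unfactored gradient flow.

On $T$ orthogonal unit tasks in an infinitely wide linear network of depth $L\ge2$, total FO forgetting grows like $T(L-1)^2/(L+1)$. Total ZO forgetting stays bounded at every positive noise temperature. At depth two we obtain closed equations for the dynamics and a bound for general orthogonal tasks. The advantage can coexist with a diverging Hessian trace, so it does not require flat minima.

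## 1 Introduction

A continual learner should acquire each new task and keep the earlier ones. Forward-pass optimizers, popularized for saving memory [1], have been reported to keep earlier tasks better than backpropagation does [2, 3]. Shu, Mu, and Dai [4] study this through randomized gradient shaping. They show that a norm-matched ZO step causes less expected quadratic damage exactly when the incoming gradient has above-average retention curvature. Norm matching also shrinks the mean step, so the two compared updates learn different amounts. Their result leaves open whether ZO still forgets less once it has learned as much.

We answer this affirmatively in the standard solvable model of feature learning, a product of linear layers. Gradient descent changes factors that all tasks share, so even tasks with orthogonal inputs interfere. ZO makes the same changes on average, but it also adds isotropic noise to every weight. In a wide product this noise cancels in the output and accumulates in the Jacobian. Later tasks then need smaller changes to the shared factors, and the network becomes lazy as it learns. Norm inflation, which is a confounder in the one-step comparison, becomes the source of retention.

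The paper has four contributions. First, it represents a ZO trajectory exactly as a Brownian path plus a gradient drift (Section 3). Second, it identifies the endpoint of ZO adaptation for general smooth networks with a wide linear block (Theorem 4.1). Third, it proves the main separation: linear versus bounded total forgetting, at every depth (Theorem 4.3). Fourth, it derives the exact depth-two dynamics and a forgetting bound independent of the labels, the dimensions, and the number of tasks (Theorems 4.4 and 4.5). Appendix A discusses earlier work, and Appendix B contains the proofs.

## 2 Forgetting at Matched Plasticity

### 2.1 From One Step to Trained Tasks

Let $g_t$ be the gradient of the current task's loss at $\theta_t$. We compare

$$
\text{FO: }\ \theta_{t+1}=\theta_t-\eta g_t,\qquad
\text{ZO: }\ \theta_{t+1}=\theta_t-\eta Z_tg_t,\quad Z_t=\frac1q\sum_{r=1}^q z_{t,r}z_{t,r}^\top ,
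$$

where the $z_{t,r}$ are independent standard Gaussian vectors. This is the zero-smoothing two-point estimator analyzed in [4].

Suppose the training losses are quadratic in $\theta$ and the step counts are fixed. Then $\mathbb E Z_t=I$ gives $\mathbb E\theta_t^{\rm ZO}=\theta_t^{\rm FO}$. By Jensen's inequality, ZO is no better in expectation on any convex loss, old or new. We therefore study models that are nonlinear in their parameters.

Plasticity is matched by a stopping rule. Task $j$ has a level $\delta_j$, and each method moves to the next task at the first iterate whose loss is at most $\delta_j$. A superscript $(j)$ denotes the value at that iterate.

### 2.2 A Wide Linear Block as the Comparison Object

Let $L\ge2$ and $\theta=(W_1,\dots,W_L,\psi)$. Here $W_1\in\mathbb R^{m\times n}$, $W_L\in\mathbb R^{n'\times m}$, and the intermediate layers are $m\times m$. The vector $\psi$ holds all other parameters of the network. Task $j$ has loss

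$$
f_j(\theta)=\ell_j(\omega),\qquad \omega=(W,\psi),\qquad W=W_L\cdots W_1 ,
$$

where $\ell_j$ is any $C^2$ function. The block may thus sit inside an arbitrary smooth nonlinear network. All parameters are trained.

**Assumption 2.1 (Wide block).** The width $m$ tends to infinity, while $L,q,n,n'$, the dimension of $\psi$, the $T$ losses, and their levels stay fixed. At the checkpoint $\theta_0$, the layers have operator norms bounded uniformly in $m$, the value $\omega=(W^{(0)},\psi^{(0)})$ does not depend on $m$, and $\|\nabla f_1(\theta_0)\|$ is bounded away from zero.

Write $G=\nabla\ell_j(\omega)$ and $J=\partial\omega/\partial\theta$, and let $K=JJ^\top$ be the tangent kernel. Then $\|g\|^2=\langle G,KG\rangle$. The kernel is the identity on the $\psi$ coordinates. On the $W$ coordinates it is $\sum_lK_l$, where

$$
K_l[H]=(W_L\cdots W_{l+1})(W_L\cdots W_{l+1})^\top H\,(W_{l-1}\cdots W_1)^\top(W_{l-1}\cdots W_1).
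$$

Norms of kernels are operator norms. Other unmarked norms are Euclidean or Frobenius.

For least-squares tasks $\ell_j=\frac12\|WX_j-Y_j\|^2$, total forgetting is the squared change in old predictions, as in [5]:

$$
\mathrm{Fgt}_T=\sum_{j=1}^T\big\|(W^{(T)}-W^{(j)})X_j\big\|^2 .
$$

This is twice the quadratic damage of [4], measured in the end-to-end map. When tasks are fitted exactly, it is twice the total increase in their losses.

## 3 Calibrating the ZO Noise

Two quantities govern the noise:

$$
\lambda=\frac{\eta m}{q},\qquad a_t=\eta\|g_t\|^2 .
$$

We call $\lambda$ the *temperature*. The quantity $a_t$ is the mean first-order decrease of the loss at step $t$.

### 3.1 From Random Probes to a Brownian Path

Let $\beta(x)$ be a Brownian motion in parameter space whose coordinates have variance $x/m$ at time $x$.

**Lemma 3.1 (Brownian Representation).** *ZO can be realized so that*

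$$
\theta_t=\theta_0+\beta(x_t)+D_t,\qquad
x_{t+1}-x_t=\lambda a_t\frac{\|\xi_t\|^2}{q},\qquad
D_{t+1}-D_t=-\eta\chi_tg_t ,
$$

*with $x_0=0$, $D_0=0$, and $\chi_t=(\|\xi_t\|^2+\|\xi_t\|\xi'_t)/q$. Here $(\xi_t,\xi_t')\in\mathbb R^q\times\mathbb R$ is standard Gaussian and independent of the past.*

The representation is exact at every width and step size. It separates the noise $\beta$, which we can study on its own, from the drift $D$.

### 3.2 From Brownian Weights to Kernel Growth

**Lemma 3.2 (Kernel Growth).** *For each layer $l$,*

$$
\bar K_l(x):=\mathbb E\,K_l(\theta_0+\beta(x))=K_l(\theta_0)+\sum_{i=1}^{L-2}x^iK_{l,i}+x^{L-1}I,\qquad 0\preceq K_{l,i}\preceq CI .
$$

*There is an event $\mathcal E$, of probability tending to one, on which for all $l$ and all $x\in[0,m]$,*

$$
\|\beta_l(x)\|_{\rm op}\le3\sqrt x+1,\qquad
\|K_l(\theta_0+\beta(x))-\bar K_l(x)\|\le Cm^{-1/4}(1+x)^{L-1}.
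$$

For large $x$ the isotropic term dominates whatever structure the checkpoint had. The next lemma shows that the noise has almost no direct effect on $\omega$.

**Lemma 3.3 (Negligible Direct Noise).** *Suppose $\lambda$ is bounded below by a positive constant and $\varepsilon:=(\lambda^L/m)^{1/2}\to0$. Let $t_0\le\tau$ be stopping times, and put $A_t=\sum_{t_0\le u<t}a_u$. Suppose that for $t_0\le t<\tau$,*

$$
\max_l\|W_l\|_{\rm op}\le C\sqrt\lambda,\qquad \|G_t\|\le C,\qquad A_t\le C .
$$

*Then $a_t=O(\varepsilon^2)$ for these $t$. Uniformly for $t_0\le t\le\tau$, with sums over $t_0\le u<t$,*

$$
\omega_t=\omega_{t_0}-\sum\eta K_uG_u+O_P(\varepsilon),\tag{1}
$$

$$
(x_t-x_{t_0})/\lambda=A_t+O_P(\varepsilon),\tag{2}
$$

$$
\|D_t-D_{t_0}\|\le2\sum\eta\|g_u\|+O_P(\varepsilon).\tag{3}
$$

Here $K_u$ abbreviates $K(\theta_u)$. By (2), the Brownian clock is approximately the temperature times the total loss removed.

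## 4 Why ZO Forgets Less: Self-Induced Laziness

### 4.1 The Endpoint of ZO Adaptation

Define a reference learner that holds $\psi$ fixed and trains $W$ as a single matrix. Set $\bar W^{(0)}=W^{(0)}$. Let $\bar W^{(j)}$ be the point where the flow

$$
\dot W=-\nabla_W\ell_j(W,\psi^{(0)}),\qquad W(0)=\bar W^{(j-1)},
$$

reaches the level $\delta_j$. Let $S_j$ be the total loss decrease over its first $j$ tasks. Let $E$ be the projection of $(W,\psi)$ onto the $W$ coordinates.

**Theorem 4.1 (ZO Freezes the Backbone and Erases Depth).** *Under Assumption 2.1, suppose each reference flow starts above its level and reaches it in finite time. Suppose*

$$
m^{-1}\ll\eta/q\ll m^{-1+1/L},\qquad\text{that is,}\qquad\lambda\to\infty,\quad\lambda^L/m\to0 .
$$

*Then ZO completes all $T$ tasks with probability tending to one. For every $j\ge1$, in probability,*

$$
W^{(j)}\to\bar W^{(j)},\qquad\psi^{(j)}\to\psi^{(0)},\qquad
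\frac{K(\theta^{(j)})}{L(\lambda S_j)^{L-1}}\to E .
$$

No convexity is assumed. The limit depends neither on the depth nor on how the checkpoint factors $W^{(0)}$. For least squares, the reference flow tends to the Euclidean projection onto the current task's minimizers. ZO thus reduces a deep linear network to the sequential-projection learner of [6].

**Corollary 4.2 (Retention without Flatness).** *In the setting of Theorem 4.1:*

1. *Suppose the network uses $W$ only through $Wh$, where the block input $h$ depends smoothly on $\psi$ for each example. If the block inputs of different tasks are orthogonal at the checkpoint, then the later change in $Wh$ on every old example tends to zero in probability.*
2. *For all tasks $i,j$, the ratio $\operatorname{tr}\nabla^2f_i(\theta^{(j)})/(L(\lambda S_j)^{L-1})$ tends in probability to $\operatorname{tr}\nabla_W^2\ell_i(\bar W^{(j)},\psi^{(0)})$. For least squares this limit is $n'\|X_i\|^2$, so the Hessian trace diverges.*

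### 4.2 Quantifying the FO–ZO Forgetting Gap

The next result needs no growing temperature. Take $n'=1$ and $n=T$, omit $\psi$, and write $W=(w_1,\dots,w_T)$. The *unit tasks* are

$$
\ell_j=\tfrac12(w_j-1)^2,\qquad\delta_j=\tfrac12(1-\rho)^2,\qquad\rho\in[\tfrac12,1).
$$

Their inputs are orthonormal, and each is trained until its prediction reaches $\rho$. The checkpoint is $W_1=0$, $W_l=\sigma I$ for $1<l<L$, and $W_L=\sigma e^\top$ for a unit vector $e$.

**Theorem 4.3 (Linear versus Bounded Forgetting).** *Fix $L\ge2$, $q\ge1$, $\sigma>0$, $\rho\in[\frac12,1)$, and $\lambda_*>0$. Run FO and ZO on the unit tasks with the same learning rate, chosen so that $\eta m/q\to\lambda_*$. Then*

$$
\lim_{T\to\infty}\lim_{m\to\infty}\frac{\mathrm{Fgt}^{\rm FO}_T}{T}=\rho^2\,\frac{(L-1)^2}{L+1}.
$$

*There is a constant $C=C(L,q,\sigma,\rho,\lambda_*)$ such that, for every $T$,*

$$
\lim_{m\to\infty}\mathbb P\big(\text{ZO completes all tasks and }\mathrm{Fgt}^{\rm ZO}_T\le C\big)=1 .
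$$

Average FO forgetting tends to a positive constant, whereas average ZO forgetting is $O(1/T)$. The FO constant increases with depth. It is independent of $\sigma$, so no fixed enlargement of the initialization removes it. Any positive temperature does remove it, because the noise keeps growing as tasks are learned.

### 4.3 At Depth Two: An Exact Law at Every Temperature

Let $L=2$, omit $\psi$, and put $P=W_2W_2^\top$ and $Q=W_1^\top W_1$.

**Theorem 4.4 (Depth-Two Dynamics).** *Suppose $\eta m/q\to\lambda_*\in[0,\infty)$ and the initial value of $(W,P,Q)$ converges. In the time variable $\eta t$, the ZO iterates converge in probability, uniformly on compact intervals of existence, to the solution of*

$$
\begin{aligned}
\dot W&=-PG-GQ, & \dot S&=\langle G,PG+GQ\rangle=-\dot\ell,\\
\dot P&=-GW^\top-WG^\top+\lambda_*\dot S\,I,\qquad & \dot Q&=-G^\top W-W^\top G+\lambda_*\dot S\,I ,
\end{aligned}\tag{4}
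$$

*with $S(0)=0$. The task endpoints converge whenever the limit starts each task above its level and reaches it in finite time. FO has the same limit with $\lambda_*$ replaced by $0$.*

The whole difference between the optimizers is that ZO adds $\lambda_*I$ to each Gram matrix per unit of loss removed.

**Theorem 4.5 (General Orthogonal Tasks).** *Start (4) from $W=0$, $P=\sigma^2I$, and $Q=\sigma_1^2I$, where $\sigma>0$ and $\sigma_1\ge0$. Consider least-squares tasks with*

$$
X_i^\top X_j=0\ \ (i\ne j),\qquad \mu I\preceq X_j^\top X_j\preceq I,\qquad 0<\delta_j\le\ell_j(0)/2 ,
$$

*where $\mu>0$. Every task is completed. If $\lambda_*>0$, then*

$$
\mathrm{Fgt}_T\le\frac{\pi^4}{\mu^3\lambda_*^3\sigma^2}\exp\!\Big(\frac{\pi^2}{2\mu\lambda_*\sigma^2}\Big).
$$

*If $\lambda_*=0$, the unit tasks have $\mathrm{Fgt}_T/T\to\rho^2/3$.*

The case $\sigma_1=\sigma$ is the limit of independent $\mathcal N(0,\sigma^2/m)$ initialization. At depth two, the separation therefore also holds from a standard random initialization.

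## 5 From Theory to RISE: Consequences for Exact-Gradient Shaping

The RISE method of [4] applies the norm-matched ZO shape to exact gradients. With a single block and plain descent at rate $\eta_0$, it is our ZO update with $\eta=\eta_0\sqrt{q/(q+d+1)}$, where $d$ is the number of parameters. For $L\ge3$ we have $d\sim(L-2)m^2$, so

$$
\lambda\to\frac{\eta_0}{\sqrt{q(L-2)}} .
$$

Norm matching at a fixed learning rate thus lands in the regime of Theorem 4.3. The FO method in that theorem is the scaled-FO control proposed in [4]. In this model, mean shrinkage cannot account for the retention gain of RISE.

Theorem 4.1 also identifies a cost, because ZO gives up the feature learning that depth provides. In matrix completion, for instance, it leaves unobserved entries at their checkpoint values. It has none of the low-rank bias described in [7].

## 6 Conclusion

ZO adaptation can forget less than FO descent at matched plasticity, by a factor that grows linearly with the number of tasks. Its noise enlarges the tangent kernel as loss is removed, and this suppresses the changes to shared factors that cause interference.

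The results take the width to infinity before the number of tasks, use zero smoothing, and compare equal learning rates. They do not claim that every tuned or modified FO method must forget. The wide block must be linear, since a nonlinearity inside it can turn weight noise into a systematic change of the output. Narrow adapters and multi-block RISE are not covered. Whether this mechanism explains the benchmark results of [2–4] remains an empirical question.

## References

[1] S. Malladi et al. Fine-tuning language models with just forward passes. NeurIPS, 2023.

[2] T. Feng et al. ZeroFlow: Overcoming catastrophic forgetting is easier than you think. ICML, 2025.

[3] W. Yu et al. More than memory savings: Zeroth-order optimization mitigates forgetting in continual learning. Preprint, 2025.

[4] Y. Shu, J. Mu, Z. Dai. Why zeroth-order adaptation may forget less: A randomized shaping theory. arXiv:2605.10658, 2026.

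[5] T. Doan et al. A theoretical analysis of catastrophic forgetting through the NTK overlap matrix. AISTATS, 2021.

[6] I. Evron, E. Moroshko, R. Ward, N. Srebro, D. Soudry. How catastrophic can catastrophic forgetting be in linear regression? COLT, 2022.

[7] S. Arora, N. Cohen, W. Hu, Y. Luo. Implicit regularization in deep matrix factorization. NeurIPS, 2019.

[8] L. Zhang et al. Zeroth-order optimization finds flat minima. NeurIPS, 2025.

[9] M. Dereziński, X. Dong. How AI settled the complexity of the oldest SGD algorithm. arXiv:2606.29593, 2026.

[10] M. Schliserman, T. Koren. Near-optimal last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2610.25469, 2026.

[11] M. Schliserman, G. Buzaglo, I. Evron, D. Soudry. Convergence of continual learning in homogeneous deep networks. arXiv:2606.30559, 2026.

[12] J. Graldi et al. The importance of being lazy: Scaling limits of continual learning. ICML, 2025.

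[13] L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.

[14] B. Woodworth et al. Kernel and rich regimes in overparametrized models. COLT, 2020.

[15] S. Du, W. Hu. Width provably matters in optimization for deep linear neural networks. ICML, 2019.

[16] S. Pesme, L. Pillaud-Vivien, N. Flammarion. Implicit bias of SGD for diagonal linear networks: A provable benefit of stochasticity. NeurIPS, 2021.

[17] A. Saxe, J. McClelland, S. Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. ICLR, 2014.

[18] H. Min, S. Tarmoun, R. Vidal, E. Mallada. On the explicit role of initialization on the convergence and implicit bias of overparametrized linear networks. ICML, 2021.

## Appendix A: Related Work and Positioning

**Zeroth-order continual learning.** The phenomenon is reported in [2, 3], and the shaping formulation and its second-moment identity are in [4]. Yu et al. [3] connect retention to flatness, and Zhang et al. [8] prove a bias of ZO toward small Hessian trace. That bias comes from a positive smoothing radius. Corollary 4.2 concerns sampling noise at zero radius and does not contradict it. We know of no earlier proof that ZO forgets less than FO over a task sequence trained to equal loss levels in a feature-learning model.

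**Theory of forgetting.** Linear and kernel learners are analyzed in [5, 6], with recent last-iterate rates in [9, 10]. Homogeneous deep networks are studied in [11]. Graldi et al. [12] show that reducing feature learning can reduce forgetting, with the degree of laziness set by the parameterization. Here the optimizer produces the laziness.

**Lazy training and noise.** Laziness from large initialization is due to [13, 14], and [15] treats wide deep linear networks. The closest precedent for our mechanism is Pesme et al. [16]. They show that SGD noise *decreases* the effective initialization of a diagonal network through an integral of the loss. ZO noise acts in the opposite direction. Our FO calculation uses a conservation law from [17]. The kernel bound in Theorem 4.5 is a time-dependent version of the imbalance argument of [18].

## Appendix B: Proofs

We use Doob's maximal inequality, Gronwall's lemma, and three standard Gaussian facts:

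- $\operatorname{Var}F\le\mathbb E\|\nabla F\|^2$ for a smooth function of a standard Gaussian vector.
- The $L^p$ and $L^2$ norms of a Gaussian polynomial are comparable, with constants depending only on $p$ and the degree.
- A standard Gaussian matrix with both dimensions at most $m$ has operator norm above $2\sqrt m+s$ with probability at most $e^{-s^2/2}$.

If all layers of $\theta$ and $\theta'$ have operator norm at most $R$, replacing factors one at a time gives

$$
\|K(\theta)-K(\theta')\|\le2L^2R^{2L-3}\max_l\|W_l-W_l'\|_{\rm op}.\tag{5}
$$

The same bound holds for each $K_l$.

### B.1 Proof of Lemma 3.1

If $g=0$, nothing moves. Otherwise let $\hat g=g/\|g\|$ and write $z_r=\xi_r\hat g+z_r^\perp$. Then

$$
Zg=\frac{\|\xi\|^2}{q}\,g+\frac{\|g\|}{q}\sum_r\xi_rz_r^\perp .
$$

Given $\xi$, the last sum is $\|\xi\|$ times a standard Gaussian vector in $g^\perp$. Hence $-\eta Zg$ has the law of

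$$
\nu\zeta-\eta\chi g,\qquad\nu=\eta\|g\|\,\|\xi\|/q,\qquad\xi'=\langle\zeta,\hat g\rangle,\tag{6}
$$

where $\zeta$ is a standard Gaussian vector in parameter space, independent of $\xi$.

Draw the $\xi_t$ independently of $\beta$. Set $x_{t+1}=x_t+m\nu_t^2$ and $\zeta_t=(\beta(x_{t+1})-\beta(x_t))/\nu_t$. Given all the $\xi$'s, the time $x_t$ is a stopping time for $\beta$, and $\nu_t$ is known at that time. By the strong Markov property, $\zeta_t$ is standard Gaussian and independent of the past and of $\xi_t$. Finally, $m\nu_t^2=\lambda a_t\|\xi_t\|^2/q$. ∎

### B.2 Proof of Lemma 3.2

The Jacobian with respect to $W_l$ is multilinear in the other $L-1$ layers. Expand it according to the set of layers in which the factor $\beta$ is chosen. Cross terms between different sets have mean zero. A set of size $i$ contributes to $\bar K_l$ a bounded positive semidefinite operator times $x^i$. The empty set gives $K_l(\theta_0)$. The full set gives $x^{L-1}I$, because $\mathbb E\beta_i^\top\beta_i=xI$ for $i<L$ and $\mathbb E\beta_i\beta_i^\top=xI$ for $i>1$.

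Each entry of $K_l$ is a polynomial of degree $2L-2$. By (5), its gradient has norm at most $C\max_i\|W_i\|_{\rm op}^{2L-3}$. Its variance at $\theta_0+\beta(x)$ is therefore at most $C(1+x)^{2L-2}/m$. By twelfth moments, a deviation above $m^{-1/4}(1+x)^{L-1}$ has probability $O(m^{-3})$. Also, $\|\beta_l(x)\|_{\rm op}\le3\sqrt x$ except with probability $e^{-m/2}$.

Apply these bounds on the grid of mesh $1/m$ in $[0,m]$. By Doob's inequality, the operator-norm oscillation of $\beta_l$ over one grid interval has twelfth moment $O(m^{-6})$. It exceeds $m^{-1/4}$ with probability $O(m^{-3})$. A union bound over the $m^2$ intervals, together with (5), proves the lemma. We include the oscillation bounds in $\mathcal E$. ∎

### B.3 Proof of Lemma 3.3

Before $\tau$ we have $\|K\|\le C\lambda^{L-1}$. Since $\eta=q\lambda/m$, it follows that $a_t=O(\varepsilon^2)$, and so $A_\tau=O(1)$.

Write one increment of $\omega$ as $-\eta JZg+\mathcal R$. The first term has conditional mean $-\eta KG$. Its conditional second moment is at most

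$$
3\eta^2\|g\|^2\operatorname{tr}K\le Ca_t\varepsilon^2 .
$$

By Doob's inequality, the centered sums are uniformly $O_P(\varepsilon)$.

The remainder $\mathcal R$ is a sum of products in which $i\ge2$ layers are replaced by their increments. Split each increment as in (6).

First suppose all $i$ increments are noise terms. The product then has the form $\nu^iM_0\zeta_{l_1}M_1\cdots\zeta_{l_i}M_i$. Given $\xi$, its mean squared norm is $\nu^{2i}\prod_s\|M_s\|^2$. The outer matrices have ranks at most $n'$ and $n$, so this is at most $C\nu^{2i}m^{i-1}\lambda^{L-i}$. Since $\nu^2=a_t\lambda\|\xi\|^2/(mq)$, the expected norm is at most $Ca_t^{i/2}\varepsilon$.

Now suppose some increment is a drift term. In every fixed $L^p$, a drift term has norm $O(\sqrt{a_t\lambda/m})$, and a noise term has operator norm $O(\sqrt{a_t\lambda})$. Hölder's inequality again gives $Ca_t^{i/2}\varepsilon$.

Thus the conditional mean of $\|\mathcal R\|$ is at most $Ca_t\varepsilon$. Summing proves (1).

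The martingale $\sum a_u(\|\xi_u\|^2/q-1)$ has predictable variation at most $2\sum a_u^2=O(\varepsilon^2)$. This proves (2).

Finally, $\mathbb E|\chi|\le2$. The martingale $\sum\eta\|g_u\|(|\chi_u|-\mathbb E|\chi|)$ has predictable variation $O(\eta A_\tau)=O(\varepsilon^2)$. This proves (3). ∎

### B.4 Proof of Theorem 4.1 and Corollary 4.2

We use induction over tasks. Suppose a task starts at time $t_0$ and, in probability,

$$
\omega_{t_0}\to\bar\omega(0),\qquad \|D_{t_0}\|\to0,\qquad x_{t_0}/\lambda\to s_0 .
$$

Here $\bar\omega(0)$ is the reference starting point. We have $s_0=0$ for the first task and $s_0>0$ afterwards.

**Reference curve.** Parameterize the reference flow by its loss decrease, so that

$$
\bar\omega'=V(\bar\omega),\qquad V=-EG/\|EG\|^2 .
$$

Let $\Delta>0$ be the required decrease. The flow reaches its level in finite time, so $EG\neq0$ along it. The curve therefore extends to $[0,\Delta+2\gamma]$ for some $\gamma>0$.

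Choose $r\in(0,1)$ so that $\|EG\|\ge c$ and $V$ has bounded derivative within distance $r$ of the curve. For the first task, Assumption 2.1 lets us also require

$$
\langle G(\omega),K(\theta_0)G(\omega)\rangle\ge c\qquad\text{whenever }\|\omega-\bar\omega(0)\|\le2r .\tag{7}
$$

These bounds persist when $r$ is decreased.

**Stopping time.** Let $\alpha\to0$ slowly enough that $\varepsilon=o(\alpha)$, $\lambda\alpha\to\infty$, and $x_{t_0}/\lambda-s_0=o_P(\alpha)$. Run ZO on the current task, ignoring its level. Let $\tau$ be the first time that $A_t\ge\Delta+\gamma$ or one of the following fails:

$$
\|\omega_t-\bar\omega(A_t)\|\le r,\quad\|D_t\|\le r,\quad|x_t/\lambda-s_0-A_t|\le\alpha,\quad\max_l\|W_l\|_{\rm op}\le C_1\sqrt\lambda .\tag{8}
$$

Choose $C_1$ so that, on $\mathcal E$, the last bound follows from the second and third. Lemma 3.3 applies up to $\tau$.

**The gradient is large.** Let $\bar K(x)$ equal $\sum_l\bar K_l(x)$ on the $W$ coordinates and the identity on $\psi$. On $\mathcal E$ and for $t<\tau$, Lemma 3.2 and (5) give

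$$
\|K(\theta_t)-\bar K(x_t)\|\le C(1+x_t)^{L-1}\big(m^{-1/4}+\|D_t\|\big).\tag{9}
$$

If $x_t\ge1$, then $\langle G,\bar KG\rangle\ge Lx_t^{L-1}\|EG\|^2$. If $x_t<1$ and $m$ is large, then this is the first task and $A_t\le\alpha+1/\lambda$. In that case (7) and $\bar K\succeq K(\theta_0)$ give $\langle G,\bar KG\rangle\ge c$. After decreasing $r$, (9) yields in both cases

$$
\|g_t\|^2\ge c'(1+x_t)^{L-1},\qquad\|K(\theta_t)\|\le C(1+x_t)^{L-1}.\tag{10}
$$

In particular $a_t\ge c'\eta$, so $\tau$ is finite.

**The drift vanishes.** When $A_t\ge2\alpha$, we have $x_t\ge\lambda\alpha$. Therefore

$$
\sum_{t_0\le t<\tau}\eta\|g_t\|=\sum_{t_0\le t<\tau}\frac{a_t}{\|g_t\|}\le C\big(\alpha+(\lambda\alpha)^{-1/2}\big)\to0 .
$$

By (3), $\sup_{t_0\le t\le\tau}\|D_t\|=o_P(1)$.

**The path converges.** Write $\eta KG=a_t\,KG/\langle G,KG\rangle$. By (10), the quotient is bounded. On $A_t\ge2\alpha$, (9) shows that $K/(Lx_t^{L-1})\to E$ uniformly, so there the quotient equals $-V(\omega_t)+o_P(1)$. Equation (1) becomes

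$$
\omega_t=\bar\omega(0)+\sum_{t_0\le u<t}a_uV(\omega_u)+o_P(1),
$$

uniformly for $t\le\tau$. Since $\max a_u\to0$, Gronwall's lemma gives $\sup_{t_0\le t\le\tau}\|\omega_t-\bar\omega(A_t)\|=o_P(1)$.

Together with (2), this shows that all bounds in (8) still hold at $\tau$ with probability tending to one. Hence $A_\tau\ge\Delta+\gamma$. Up to that time the loss is $\ell(\bar\omega(0))-A_t+o_P(1)$, so it first reaches its level when $A_t=\Delta+o_P(1)$. This proves the induction hypothesis for the next task, with $s_0+\Delta$ in place of $s_0$. The kernel limit follows from (9). ∎

For part 1 of the corollary, $\nabla_W\ell_j(W,\psi^{(0)})$ is a sum of matrices $vh^\top$, where $h$ is a block input of task $j$. It annihilates the block inputs of every other task.

For part 2, $\omega$ is affine in each single coordinate of $\theta$, so its Laplacian vanishes. Hence $\operatorname{tr}\nabla^2f_i=\operatorname{tr}(K\nabla^2\ell_i)$, and the kernel limit applies. ∎

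### B.5 Proof of Theorem 4.3: FO

FO preserves the form

$$
W_1=eu^\top,\qquad W_l=\sigma I+(c-\sigma)ee^\top\ \ (1<l<L),\qquad W_L=ce^\top .
$$

Here $w_i=c^{L-1}u_i$. During task $j$, FO is the Euler scheme with step $\eta\to0$ for

$$
\dot u_j=(1-w_j)c^{L-1},\qquad\dot c=(1-w_j)c^{L-2}u_j ,
$$

with the other $u_i$ fixed. Since $\dot w_j\ge(1-w_j)\sigma^{2L-2}$, the flow crosses $w_j=\rho$ in finite time with positive speed. The discrete endpoints therefore converge to those of the flow.

The quantity $c^2-u_j^2$ is conserved during task $j$, and $u_j$ starts at zero. Let $N_j$ be the value of $c^2$ after task $j$. Then

$$
N_j^{L-1}(N_j-N_{j-1})=\rho^2,\qquad w_i^{(T)}=\rho\,(N_T/N_i)^{(L-1)/2}.\tag{11}
$$

The recursion forces $N_j\to\infty$ and $N_j/N_{j-1}\to1$. Hence $N_j^L-N_{j-1}^L\to L\rho^2$, and $N_j^L\sim L\rho^2j$. Put $\gamma=(L-1)/(2L)<\frac12$. Dominated convergence gives

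$$
\frac{\mathrm{Fgt}_T}{\rho^2T}\to\int_0^1(s^{-\gamma}-1)^2\,ds=L-\frac{4L}{L+1}+1=\frac{(L-1)^2}{L+1}.\qquad∎
$$

### B.6 Proof of Theorem 4.3: ZO

For $L=2$, apply Theorems 4.4 and 4.5 with $\mu=1$ and $\sigma_1=0$. Their proofs do not use this subsection. Now let $L\ge3$.

Fix $T$. All assertions below hold with probability tending to one as $m\to\infty$. The constants $c,C,C'$ and $j_0$ do not depend on $T$ or $j$, although the $o_P(1)$ terms may.

Let task $j$ start at time $t_j$. Let $d_j$ be the maximum of $\|D_t-D_{t_j}\|$ during the task. Put

$$
h_0=e_j,\quad h_l=W_lh_{l-1},\qquad v_L=1,\quad v_l=W_{l+1}^\top v_{l+1},
$$

and write $k=K_{jj}=\sum_l\|v_l\|^2\|h_{l-1}\|^2$ for the diagonal kernel entry. Since $w_j=\langle v_l,h_l\rangle$ for each $l$, the product of these $L$ summands is at least $|w_j|^{2L-2}$. Therefore

$$
k\ge|w_j|^{2-2/L},\qquad k\ge\|h_{L-1}\|^2 .\tag{12}
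$$

Steps 1 and 2 form an induction on $j$. They assume that the earlier tasks were completed with bounded drift and clock.

**Step 1: a new task starts uncorrelated with the old ones.** Freeze the drift by setting $\tilde\theta(x)=\theta_0+\beta(x)+D_{t_j}$. We claim that at $\tilde\theta(x)$, uniformly for $x$ in a bounded interval,

$$
w_j=o_P(1),\qquad K_{ij}=o_P(1)\ \ (i\ne j),\qquad\|h_{L-1}\|^2\ge x^{L-1}-o_P(1).\tag{13}
$$

The earlier gradients vanish on column $j$ of $W_1$ and do not depend on it. That column of $\tilde\theta(x)$ is therefore a Brownian vector $y(x)\sim\mathcal N(0,xI/m)$. It is independent of $D_{t_j}$ and the other coordinates of $\beta$ jointly, and we condition on those.

Both $w_j$ and $K_{ij}$ are linear forms in $y(x)$ with bounded coefficient vectors. Removing $D_{t_j}$ changes $h_{L-1}$ by $Hy(x)$, where $H$ has bounded Frobenius norm because $D_{t_j}$ does. All three quantities thus have twelfth moments $O(m^{-6})$. The grid argument of B.2 makes them uniformly $o_P(1)$.

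With the drift removed, $\|h_{L-1}\|^2$ is the $(j,j)$ entry of the layer kernel $K_L(\theta_0+\beta(x))$. Lemma 3.2 now gives the last claim in (13).

**Step 2: every task ends with bounded drift.** Define the progress

$$
b_t=\eta(1-w_j)k,\qquad B_t=\sum_{t_j\le u<t}b_u .
$$

Then $a_t=(1-w_j)b_t$, and $\eta\|g_t\|=b_t/\sqrt k$ while $w_j<1$. Stop when the task ends or one of the following fails:

$$
B_t<1,\qquad|w_j-B_t|\le1-\rho,\qquad\|D_t-D_{t_j}\|\le5L,\qquad x_t-x_{t_j}\le3\lambda .
$$

Also stop if a layer exceeds the operator-norm bound that these conditions imply on $\mathcal E$. Before stopping we have $-1\le w_j<\rho$ and $A_t\le2$. Lemma 3.3 applies, and with (13) it gives, uniformly,

$$
w_j=B_t+o_P(1),\qquad\|D_t-D_{t_j}\|\le2\sum_{t_j\le u<t}\frac{b_u}{\sqrt{k_u}}+o_P(1),\qquad\max_u b_u\to0 .\tag{14}
$$

At $\tilde\theta(x_t)$, the entry $k$ is bounded below by a positive constant. For $j=1$ this follows from Lemma 3.2 and $K_{11}(\theta_0)=\sigma^{2L-2}$. For $j\ge2$ it follows from (13) and the positive clock increment of the first task, established below. By (5), there are $r\in(0,1)$ and $k_*>0$, possibly depending on $T$, such that $k\ge k_*$ whenever $\|D_t-D_{t_j}\|\le r$.

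Let $b_*=r\sqrt{k_*}/4$. While $B_t\le b_*$, induction on $t$ in (14) keeps the drift below $r$. Afterwards $w_j\ge B_t/2$, so (12) gives $\sqrt k\ge\frac12B_t^{1-1/L}$. The drift up to the stopping time is therefore at most

$$
1+4\int_0^1s^{-1+1/L}\,ds+o_P(1)=1+4L+o_P(1)<5L .
$$

The entry $k$ is bounded below throughout, so the stopping time is finite. By (14) and (2), none of the auxiliary conditions fails before the task ends, and the task ends at $B_t=\rho+o_P(1)$. Its clock increment lies between $\lambda\rho(1-\rho)$ and $2\lambda\rho$, up to $o_P(1)$. This closes the induction and shows that during task $j$,

$$
d_j\le5L,\qquad c(j-1)\le x_t\le Cj,\qquad\max_l\|W_l\|_{\rm op}\le Cj .\tag{15}
$$

The operator-norm bound holds at $\tilde\theta(x_t)$ as well.

**Step 3: late tasks are lazy.** For $j\ge2$, (13) and (15) give

$$
\sqrt k\ge\|h_{L-1}\|\ge c\,j^{(L-1)/2}-Cj^{L-2}\|D_t-D_{t_j}\| .
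$$

Put $C'=8/c$. As long as $\|D_t-D_{t_j}\|\le C'j^{-(L-1)/2}$, the subtracted term is at most $CC'j^{(L-3)/2}$. For $j\ge j_0$ this is at most half the leading term.

Equation (14) then bounds the drift at the next step by $(4/c)j^{-(L-1)/2}+o_P(1)$. The assumed bound therefore persists throughout the task. Enlarging $C$ to cover $j<j_0$, we obtain

$$
d_j\le Cj^{-(L-1)/2}\ \text{ for all }j,\qquad k\ge c\,j^{L-1}\ \text{ for }j\ge j_0 .
$$

Summing the drifts improves the operator-norm bound in (15) to $C\sqrt j$.

**Step 4: interference is summable.** Let $K_{<j,j}$ be the vector $(K_{ij})_{i<j}$. For $j\ge j_0$, (5), (13), and Step 3 give

$$
\frac{\|K_{<j,j}\|}{k}\le\frac{Cj^{L-3/2}d_j}{c\,j^{L-1}}+o_P(1)\le Cj^{-L/2}.
$$

By (1), task $j$ changes the vector of old predictions by $\sum_tb_tK_{<j,j}/k+o_P(1)$. Since $\sum_tb_t\le1$, this change has norm at most $Cj^{-L/2}$. For $j<j_0$, it is bounded by a constant because of (15). The triangle inequality gives

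$$
\sqrt{\mathrm{Fgt}_T}\le C\sum_{j\ge1}j^{-L/2}.
$$

The right side is finite for $L\ge3$ and does not depend on $T$. ∎

### B.7 Proof of Theorem 4.4

Put

$$
U=\begin{pmatrix}W_2\\W_1^\top\end{pmatrix},\qquad
M=UU^\top=\begin{pmatrix}P&W\\W^\top&Q\end{pmatrix},\qquad
\Gamma=\begin{pmatrix}0&G\\G^\top&0\end{pmatrix}.
$$

The gradient with respect to $U$ is $\Gamma U$, and $\|g\|^2=\operatorname{tr}(\Gamma M\Gamma)$. For vectorized gradients, the Gaussian fourth-moment identity reads

$$
\mathbb E(Zg)(Zg)^\top=(1+1/q)\,gg^\top+\|g\|^2I/q .
$$

Expand $\Delta M=\Delta U\,U^\top+U\Delta U^\top+\Delta U\Delta U^\top$, and sum this identity over the $m$ columns. Uniformly for bounded $M$,

$$
\mathbb E[\Delta M\mid U]=\eta\big(-\Gamma M-M\Gamma+\lambda\operatorname{tr}(\Gamma M\Gamma)\,I\big)+O(\eta^2).\tag{16}
$$

Moreover, $\mathbb E\|\Delta U\,U^\top\|^2=O(\eta^2)$ and $\mathbb E\|\Delta U\|^4=O(\eta^4m^2)=O(\eta^2)$. Over $O(1/\eta)$ steps, stopped on leaving a bounded set, the martingale part of $M$ is therefore $O_P(\sqrt\eta)$.

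The vector field in (16) is locally Lipschitz, and its limit has the blocks displayed in (4). Gronwall's lemma proves the convergence. For FO, (16) holds deterministically without the $\lambda$ term.

If $\dot\ell=-\operatorname{tr}(\Gamma M\Gamma)$ vanishes, then $\Gamma M=0$ and $M$ is an equilibrium. A nonconstant solution cannot reach an equilibrium in finite time. Each level is thus crossed at nonzero speed, and the task endpoints converge by induction. ∎

### B.8 Proof of Theorem 4.5

**Kernel bound.** The solution has $M\succeq0$, being a limit of Gram matrices, so $\dot S\ge0$. Let $\Sigma=\operatorname{diag}(I_{n'},-I_n)$ and $p=\sigma^2+\lambda_*S$. Since $\Gamma\Sigma+\Sigma\Gamma=0$, the matrix $H=M-p\Sigma$ satisfies

$$
\dot H=-\Gamma H-H\Gamma+\lambda_*\dot S\,(I-\Sigma).
$$

Its initial value and the source term are positive semidefinite. Variation of constants gives $H\succeq0$, and hence $P\succeq pI$. Therefore

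$$
\dot S\ge p\|G\|^2,\qquad\|G\|^2\ge2\mu\ell_j .\tag{17}
$$

During a task, $\frac{d}{dt}\operatorname{tr}M=-4\langle G,W\rangle+\lambda_*(n+n')\dot S$. Both $\langle G,W\rangle=\langle WX_j-Y_j,WX_j\rangle$ and $S$ stay bounded, so the solution does not blow up. By (17), the loss decays exponentially and the task is completed.

**Interference.** Let $\Pi_i$ project onto the column span of $X_i$. Write $F_i=W\Pi_i$ and $Q_{ji}=\Pi_jQ\Pi_i$. During task $j$ we have $G=G\Pi_j$. For $i\ne j$, (4) therefore gives

$$
\dot F_i=-GQ_{ji},\qquad\dot Q_{ji}=-G^\top F_i .\tag{18}
$$

Off-diagonal blocks of $Q$ that do not involve $j$ stay constant. For a future task $i$, the system (18) starts at zero and remains there. Hence task $j$ starts with $F_j=0$ and with $Q_{ji}=0$ for all $i\ne j$.

Let $\vartheta_j=\int\|G\|\,dt$, integrated over task $j$. In the iterated-integral expansion of (18), only even orders contribute to $F_i$. So task $j$ changes $F_i$ by at most $\cosh\vartheta_j-1$ times its starting norm. Iterating over tasks,

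$$
\|F_i^{(T)}-F_i^{(i)}\|\le\Big(\prod_{i<j\le T}\cosh\vartheta_j-1\Big)\|F_i^{(i)}\| .\tag{19}
$$

**Positive temperature.** Let $\Delta_j=\ell_j(0)-\delta_j$, and let $p_j=p_{j-1}+\lambda_*\Delta_j$ with $p_0=\sigma^2$. After the loss of task $j$ has fallen by $s$, we have $\ell_j\ge\Delta_j-s$. We also have $p\ge p_{j-1}$ and $p\ge p_js/\Delta_j$, so $p$ is at least their geometric mean. By (17),

$$
\vartheta_j\le\int_0^{\Delta_j}\frac{ds}{p\sqrt{2\mu(\Delta_j-s)}}
\le\sqrt{\frac{\Delta_j}{2\mu p_{j-1}p_j}}\int_0^{\Delta_j}\frac{ds}{\sqrt{s(\Delta_j-s)}}
=\pi\sqrt{\frac{\Delta_j}{2\mu p_{j-1}p_j}} .
$$

With $\kappa=\pi^2/(4\mu\lambda_*)$, this says $\vartheta_j^2/2\le\kappa(1/p_{j-1}-1/p_j)$. Since $\cosh\vartheta\le e^{\vartheta^2/2}$, the bracket in (19) is at most

$$
e^{\kappa/p_i}-1\le(\kappa/p_i)\,e^{\kappa/\sigma^2}.
$$

The loss decreases during task $i$, so $\|W^{(i)}X_i\|\le2\|Y_i\|$. Thus $\|F_i^{(i)}\|^2\le8\ell_i(0)/\mu\le16\Delta_i/\mu$. It follows that

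$$
\mathrm{Fgt}_T\le\frac{16\kappa^2e^{2\kappa/\sigma^2}}{\mu}\sum_i\frac{\Delta_i}{p_i^2}\le\frac{16\kappa^2e^{2\kappa/\sigma^2}}{\mu\lambda_*\sigma^2},
$$

which is the stated bound.

**Zero temperature.** For the unit tasks, use the time variable $d\vartheta=(1-w_j)\,dt$, and let $N_j=P^{(j)}+\sigma_1^2$. Equation (4) becomes $w_j'=P+Q_{jj}$ and $P'=Q_{jj}'=2w_j$. Its solution is

$$
w_j=N_{j-1}\sinh\vartheta\cosh\vartheta,\qquad P+\sigma_1^2=N_{j-1}\cosh^2\vartheta .
$$

Setting $w_j=\rho$ gives $N_j(N_j-N_{j-1})=\rho^2$. By (18), task $j$ multiplies each old prediction by $\cosh\vartheta_j=(N_j/N_{j-1})^{1/2}$. These are the relations (11) with $L=2$, so the calculation in B.5 gives $\mathrm{Fgt}_T/T\to\rho^2/3$. ∎
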